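# A SHORT PROOF OF THE ASYMPTOTICS OF GREEDY GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider gradient descent for a symmetric positive definite system whose initial error has nonzero components along both extreme eigenvectors. A theorem of Ascher, van den Doel, Huang and Svaiter states that the steepest descent and Orthomin step sizes tend to two-cycles, that the harmonic mean rule tends to the best uniform step size, and that all three methods are slow. Its proof uses Akaike's analysis for the first two rules and assumes a conjecture for the third. We give a short, self-contained proof for all three, based on one observation: the product of the two extreme components of the residual, suitably normalized, never decreases in magnitude. The conjecture follows as well. We also bound the asymptotic step count above and below by linear functions of the condition number. For steepest descent and Orthomin the constant in the lower bound depends on the data, as it must.

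**Keywords and phrases.** Gradient descent, forward Euler, steepest descent, Orthomin, harmonic mean, Akaike's theorem.

**Mathematics Subject Classification.** 65F10.

## 1. Introduction

A simple way to solve a linear system $A\mathbf x=\mathbf b$, such as a discretized elliptic PDE, is to integrate $\mathbf x'=\mathbf b-A\mathbf x$ until it comes to rest. Let $A$ be symmetric positive definite with eigenvalues $\lambda_1>\dots>\lambda_m>0$, where $m\ge2$, and put

$$
\kappa=\frac{\lambda_1}{\lambda_m},\qquad \nu=\frac{\kappa-1}{\kappa+1}.
$$

The forward Euler scheme

$$
\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf r_k,\qquad \mathbf r_k=\mathbf b-A\mathbf x_k, \tag{1.1}
$$

is gradient descent for $\frac12\mathbf x^TA\mathbf x-\mathbf b^T\mathbf x$. Its error is $\mathbf e_k=A^{-1}\mathbf r_k$. The best uniform step size, $2/(\lambda_1+\lambda_m)$, contracts the error by the factor $\nu$, so it needs on the order of $\kappa$ steps per digit.

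One might hope to do better by adapting the step to the residual. The steepest descent (SD), Orthomin (OM) and harmonic mean (HM) rules are

$$
\alpha_k^{SD}=\frac{\mathbf r_k^T\mathbf r_k}{\mathbf r_k^TA\mathbf r_k},\qquad
\alpha_k^{OM}=\frac{\mathbf r_k^TA\mathbf r_k}{\mathbf r_k^TA^2\mathbf r_k},\qquad
\alpha_k^{HM}=\frac{2}{1/\alpha_k^{SD}+1/\alpha_k^{OM}}. \tag{1.2}
$$

Ascher, van den Doel, Huang and Svaiter [3, Theorem 2.3] explain why little is gained. The SD and OM steps tend to two-cycles whose harmonic mean is the best uniform step, and the HM steps tend to that step itself. From this they conclude that the step counts grow linearly in $\kappa$. This last assertion needs a precise reading.

**Example 1.1.** Let $A=\operatorname{diag}(\kappa,1)$. Start SD from $\mathbf r_0=(\sqrt\kappa,1)^T$, or OM from $\mathbf r_0=(1,1)^T$. In both cases

$$
\alpha_0=\frac{\kappa+1}{\kappa^2+1},\qquad \alpha_1=\frac{\kappa+1}{2\kappa},\qquad
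(I-\alpha_1A)(I-\alpha_0A)=\frac{(\kappa-1)^2}{2(\kappa^2+1)}\,I .
$$

The two steps therefore alternate forever, and $\alpha_0^{-1}+\alpha_1^{-1}=\lambda_1+\lambda_m$ as predicted. Yet every two steps more than halve the error, however large $\kappa$ is. So for SD and OM the constant in a linear lower bound must depend on the initial value or on the interior of the spectrum. Yu [12] studies this effect in detail.

The hard part of the theorem for SD and OM is taken in [3] from Akaike [2], with formulas from [10]. Other proofs and extensions of Akaike's theorem appear in [1,7,8,11]. The arguments known to us view the squared components of the normalized residual as a probability distribution on the spectrum and show that its variance increases. One must then show that the limit points are supported on two eigenvalues, that the even and odd subsequences converge, and that the two eigenvalues are the extreme ones. Colbrook, Stepaniants and Townsend [5, Lemma 2.1], who credit related results to Zhuk, give a concise proof that the even and odd steps converge, by summing increments of the variance. It covers restarted conjugate gradients of any restart length, but relating the limits to $\lambda_1$ and $\lambda_m$ takes a further argument.

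For HM, the theorem in [3] assumes that, in an orthonormal eigenbasis of $A$,

$$
\mathbf r_{k+1}=\zeta D_k\mathbf r_k+o(\|\mathbf r_k\|),\qquad k\to\infty, \tag{1.3}
$$

where $\zeta>0$ and $D_k$ is diagonal with entries $\pm1$. (All norms are Euclidean.) This is left as a conjecture in [3, Remark 2.1], and we know of no earlier proof. For the geometric mean of the SD and OM steps, convergence to the best uniform step is due to Dai and Yang [6].

In this article we follow the product of the two extreme probabilities instead of the variance. Under SD its square root is multiplied at each step by

$$
\frac{(\lambda_1-\text{mean})(\text{mean}-\lambda_m)}{\text{variance}},
$$

which is at least $1$ by the inequality of Bhatia and Davis [4]. Since the product is bounded, the excesses over $1$ are summable, and these excesses control the departure from the two-cycle. The extreme eigenvalues are built in from the start, so no limit points have to be classified and no other pairs of eigenvalues have to be excluded.

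The closest use of this quantity that we know is by Lu, Diakonikolas and Wang [9]. They analyze averaged ("lazy") eigenvector iterations, including an averaged form of Akaike's map, through the Kullback–Leibler divergence from a fixed point supported on the two extreme eigenvalues. When that fixed point has equal masses, the divergence is a decreasing function of our product. Here we use the product for the unaveraged iteration, which in general does not approach a fixed point.

Section 2 contains the whole proof and uses none of the results just cited. Section 3 concludes.

## 2. Greedy step sizes for positive definite systems

Write $\mu_k=1/\alpha_k$, and let $r_i^{(k)}$ and $e_i^{(k)}$ be the components of $\mathbf r_k$ and $\mathbf e_k$ in an orthonormal eigenbasis. When discussing a single step we drop the index $k$ and mark step $k+1$ by a prime. Then (1.1) reads

$$
r_i'=(1-\lambda_i/\mu)\,r_i, \tag{2.1}
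$$

and the error obeys the same recursion. We assume throughout that $e_1^{(0)}e_m^{(0)}\neq0$, or equivalently $r_1^{(0)}r_m^{(0)}\ne0$.

### 2.1. A property common to the three rules

Let $(p,l)$ be $(0,0)$ for SD, $(1,1)$ for OM and $(0,1)$ for HM. Following Akaike, introduce the probability vectors

$$
u_i=\frac{\lambda_i^pr_i^2}{\sum_j\lambda_j^pr_j^2},\qquad
v_i=\frac{\lambda_i^lr_i^2}{\sum_j\lambda_j^lr_j^2}.
$$

Write $E_ug=\sum_iu_ig(\lambda_i)$, and likewise $E_vg$. All three rules (1.2) say that

$$
\mu=\tfrac12(E_u\lambda+E_v\lambda).
$$

Put also $d=\frac12(E_v\lambda-E_u\lambda)$. For SD and OM we have $u=v$ and $d=0$.

If $r_1r_m\ne0$ then $\lambda_m<\mu<\lambda_1$, and so $r_1'r_m'\neq0$ by (2.1). By induction these properties hold at every step. In particular

$$
U=E_u\big[(\lambda-\mu)^2\big],\qquad V=E_v\big[(\lambda-\mu)^2\big]
$$

lie in $(0,(\lambda_1-\lambda_m)^2]$, and (2.1) gives

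$$
u_i'=\frac{(\lambda_i-\mu)^2}{U}\,u_i,\qquad v_i'=\frac{(\lambda_i-\mu)^2}{V}\,v_i. \tag{2.2}
$$

Now set

$$
s=\lambda_1+\lambda_m,\qquad q(\lambda)=(\lambda_1-\lambda)(\lambda-\lambda_m).
$$

The quadratic $q$ vanishes at the extreme eigenvalues and is positive at the others. It satisfies

$$
q(\mu)-q(\lambda)=(\lambda-\mu)(\lambda+\mu-s)=(\lambda-\mu)^2+(2\mu-s)(\lambda-\mu). \tag{2.3}
$$

Averaging (2.3) with respect to $u$ and to $v$, we get

$$
q(\mu)=U+E_uq-(2\mu-s)d,\qquad q(\mu)=V+E_vq+(2\mu-s)d. \tag{2.4}
$$

For $d=0$ this is the usual proof of the Bhatia–Davis inequality.

The quantity to follow is

$$
\phi=(u_1u_mv_1v_m)^{1/4}\in(0,\tfrac12].
$$

By (2.2) and the sum of the two equations (2.4),

$$
\frac{\phi'}{\phi}=\frac{q(\mu)}{\sqrt{UV}}=1+\delta,\qquad
\delta=\frac{E_uq+E_vq+(\sqrt U-\sqrt V)^2}{2\sqrt{UV}}\ge0. \tag{2.5}
$$

Hence $\phi_{k+1}-\phi_k=\phi_k\delta_k\ge\phi_0\delta_k$. Summing over $k$ proves the following.

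**Theorem 2.1.** *For SD, OM and HM with $e_1^{(0)}e_m^{(0)}\ne0$, the sequence $\phi_k$ is nondecreasing and*

$$
\sum_{k\ge0}\delta_k\le\frac1{2\phi_0}-1 .
$$

In particular $\delta_k\to0$. Since $U$ and $V$ are bounded, (2.5) shows that

$$
E_uq\to0,\qquad E_vq\to0,\qquad U-V\to0. \tag{2.6}
$$

The first limit means that $u_i\to0$ for $1<i<m$. Thus

$$
r_i^{(k)}=o(\|\mathbf r_k\|),\qquad e_i^{(k)}=o(\|\mathbf e_k\|),\qquad 1<i<m. \tag{2.7}
$$

### 2.2. Limiting step sizes and slow convergence

To count steps, let $n(\varepsilon)$ be the first $k$ with $\|\mathbf e_k\|\le\varepsilon\|\mathbf e_0\|$, and define

$$
N=\lim_{\varepsilon\to0}\frac{n(\varepsilon)}{\ln(1/\varepsilon)}.
$$

In the long run, then, each reduction of the error by a constant factor $C$ costs $N\ln C$ steps.

The next statement is [3, Theorem 2.3], with the assumption (1.3) removed from Part 3. In Part 4 we spell out the constants, which are left unspecified in [3] and which, by Example 1.1, cannot be universal for SD and OM.

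**Theorem 2.2.** *Let $A$ be symmetric positive definite with eigenvalues $\lambda_1>\dots>\lambda_m$, $m\ge2$, and apply (1.1) with $e_1^{(0)}e_m^{(0)}\neq0$.*

1. *For SD, the limits $\beta_0=\lim_j\alpha_{2j}$ and $\beta_1=\lim_j\alpha_{2j+1}$ exist and satisfy*
$$
\beta_0^{-1}+\beta_1^{-1}=\lambda_1+\lambda_m. \tag{2.8}
$$

2. *The same is true for OM, with possibly different limits.*

3. *For HM, $\alpha_k\to2/(\lambda_1+\lambda_m)$. Moreover, (1.3) holds with $\zeta=\nu$, and with no other $\zeta$.*

4. *For all three rules $N$ exists, and*
$$
\phi_0^2\,(\kappa-1)\le N\le\kappa/2. \tag{2.9}
$$
*Two further lower bounds do not involve $\phi_0$. For HM, $N\ge(\kappa-1)/2$. For any of the rules, if $\lambda_i=\lambda_m+\theta(\lambda_1-\lambda_m)$ with $0<\theta<1$ and $r_i^{(k)}\ne0$ for all $k$, then*
$$
N\ge\theta(1-\theta)(\kappa-2). \tag{2.10}
$$

*Proof.*

**1 and 2.** Here $u=v$, so $E_u[\lambda-\mu]=0$ and $\delta=E_uq/U$. By (2.2) and (2.3),

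$$
\begin{aligned}
U\,(\mu'+\mu-s)&=E_u\big[(\lambda-\mu)^2(\lambda+\mu-s)\big]\\
&=E_u\big[(\lambda-\mu)(q(\mu)-q(\lambda))\big]
=-E_u\big[(\lambda-\mu)q(\lambda)\big].
\end{aligned}
$$

Since $q\ge0$ on the spectrum,

$$
|\mu_{k+1}+\mu_k-s|\le(\lambda_1-\lambda_m)\,\delta_k. \tag{2.11}
$$

The left side is the absolute increment of the sequence $(-1)^k(\mu_k-s/2)$. By Theorem 2.1 this sequence converges, say to $\tau$. So $\mu_{2j}\to s/2+\tau$ and $\mu_{2j+1}\to s/2-\tau$. Both limits lie in $[\lambda_m,\lambda_1]$, and their sum is $s$. This is (2.8).

**3.** Subtracting the equations (2.4) and using (2.6), we obtain

$$
2d\,(2\mu-s)=U-V+E_uq-E_vq\to0 .
$$

To see that $d$ stays away from zero, write

$$
2d=\sum_{i<j}(\lambda_i-\lambda_j)(v_iu_j-v_ju_i).
$$

For HM we have $v_iu_j=(\lambda_i/\lambda_j)v_ju_i$, so every term is nonnegative. The numbers $v_1u_m$ and $v_mu_1$ have ratio $\kappa$ and product $\phi^4\ge\phi_0^4$. Keeping only the term $(i,j)=(1,m)$ therefore gives

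$$
2d\ge(\lambda_1-\lambda_m)(\kappa^{1/2}-\kappa^{-1/2})\,\phi_0^2>0. \tag{2.12}
$$

Hence $\mu_k\to s/2$.

It follows that $1-\alpha_k\lambda_1\to-\nu$ and $1-\alpha_k\lambda_m\to\nu$. With (2.1) and (2.7) this proves (1.3) for $\zeta=\nu$ and $D_k=\operatorname{diag}(-1,1,\dots,1)$. Any $\zeta$ satisfying (1.3) equals $\lim\|\mathbf r_{k+1}\|/\|\mathbf r_k\|$, so it is unique.

**4.** For HM put $\beta_0=\beta_1=2/s$, so that (2.8) holds for all three rules. Then $\beta_0+\beta_1=s\beta_0\beta_1$, and the limiting amplification factor over two steps is

$$
R(\lambda)=(1-\beta_0\lambda)(1-\beta_1\lambda)=\gamma-\beta_0\beta_1q(\lambda),\qquad
\gamma=1-\beta_0\beta_1\lambda_1\lambda_m .
$$

Since $R(\lambda_1)=R(\lambda_m)=\gamma$, (2.7) gives

$$
\mathbf e_{k+2}=\gamma\,\mathbf e_k+o(\|\mathbf e_k\|). \tag{2.13}
$$

By (2.8) and the arithmetic–geometric mean inequality, $\beta_0\beta_1\ge4/s^2$. Thus $\gamma\le\nu^2$, with equality for HM. For a lower bound, note that at every step

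$$
\mu-\lambda_m\ge\tfrac12(u_1+v_1)(\lambda_1-\lambda_m)\ge\phi_0^2(\lambda_1-\lambda_m),
$$

because $\frac12(u_1+v_1)\ge\sqrt{u_1v_1}\ge\phi^2$. Consequently

$$
1-\alpha_k\lambda_m=\Big(1+\frac{\lambda_m}{\mu_k-\lambda_m}\Big)^{-1}\ge\exp\Big(-\frac1{\phi_0^2(\kappa-1)}\Big). \tag{2.14}
$$

As $\gamma=R(\lambda_m)$, we conclude that

$$
\exp\Big(-\frac2{\phi_0^2(\kappa-1)}\Big)\le\gamma\le\nu^2 .
$$

In particular $0<\gamma<1$. By (2.13), $k^{-1}\ln\|\mathbf e_k\|\to\frac12\ln\gamma$, so $N$ exists and equals $2/\ln(1/\gamma)$. The elementary inequalities $2/\kappa\le\ln(1/\nu)\le2/(\kappa-1)$ now give (2.9) and the bound for HM.

Finally, suppose that $1<i<m$ and that $r_i^{(k)}$ never vanishes. Then $|R(\lambda_i)|\le\gamma$, since otherwise (2.13) would make $|e_i^{(2j)}|/\|\mathbf e_{2j}\|$ unbounded. Hence $\beta_0\beta_1q(\lambda_i)\le2\gamma$. Using $\ln(1/\gamma)\le(1-\gamma)/\gamma$, we find

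$$
N\ge\frac{2\gamma}{1-\gamma}\ge\frac{q(\lambda_i)}{\lambda_1\lambda_m}
=\theta(1-\theta)\frac{(\kappa-1)^2}{\kappa},
$$

which implies (2.10). □

**Remark 2.1.** The use of $R$ in Part 4 follows [3], where $|R|\le1$ is required on all of $[\lambda_m,\lambda_1]$. Stability forces this only at eigenvalues whose components persist, which is why Example 1.1 is possible. The bound (2.10) is the rigorous counterpart of that argument. For SD the inequality behind it goes back to Akaike [2]; see also [12].

The lower bound in (2.9) needs no interior eigenvalue. It also has a form valid from the first step, since (2.14) gives

$$
\|\mathbf e_k\|\ge|e_m^{(0)}|\exp\Big(-\frac{k}{\phi_0^2(\kappa-1)}\Big),\qquad k\ge0 .
$$

**Remark 2.2.** Akaike's theorem on the limiting directions follows at once. For SD and OM the interior weights vanish in the limit, so $u_1=(\mu-\lambda_m)/(\lambda_1-\lambda_m)+o(1)$. By Parts 1 and 2, $u$ tends to $(c,0,\dots,0,1-c)$ along even steps and to $(1-c,0,\dots,0,c)$ along odd steps, where $c(1-c)\ge\phi_0^2$. By (2.1), $r_m$ keeps its sign and $r_1$ alternates. Hence $\mathbf r_k/\|\mathbf r_k\|$ converges along each parity.

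**Remark 2.3.** Repeated eigenvalues are covered by restricting $A$ to the span of the projections of $\mathbf r_0$ onto its eigenspaces.

The exponents $p\le l$ may also be arbitrary real numbers. For $p=l$ the proof is that for SD. For $p<l$ it is that for HM, with $v_iu_j=(\lambda_i/\lambda_j)^{l-p}v_ju_i$ and with $\kappa^{l-p}$ in place of $\kappa$ in (2.12). So the harmonic mean of the greedy steps for two different norms $(\mathbf r^TA^j\mathbf r)^{1/2}$ also tends to the best uniform step. This was reported in [3] as an observation.

## 3. Conclusions

When both extreme eigencomponents are present in the initial error, the limiting behavior of SD, OM and HM follows from the identity (2.3). Averaging it shows that $\phi$ is nondecreasing. Averaging it against $\lambda-\mu$ gives the two-cycle of SD and OM. Subtracting its two averages gives the limit for HM, and with it the conjecture (1.3).

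The argument is also quantitative. For SD and OM, (2.11) and Theorem 2.1 yield

$$
\sum_{k\ge0}\Big|\frac1{\alpha_k}+\frac1{\alpha_{k+1}}-(\lambda_1+\lambda_m)\Big|
\le(\lambda_1-\lambda_m)\Big(\frac1{2\phi_0}-1\Big).
$$

The total departure from the relation (2.8) is thus bounded by the width of the spectrum and the two extreme initial weights alone, whatever the gaps between the eigenvalues.
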